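# In Wide BN–ReLU Convolutional Networks at Initialization, Averaging Filters Cannot Stop Gradient Explosion, but the Laplacian Can

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, a wide layer with batch normalization and ReLU multiplies the gradient variance by $\pi/(\pi-1)$. Paik and Choi suggested that correlation between adjacent pixels reduces this explosion. We determine how far it can do so in stride-one convolutional networks on the plane, at infinite width and with population normalization statistics. Filters are drawn from any fixed, finitely supported, centered Gaussian law. Inputs are stationary Gaussian images with spectral density bounded above and below. We prove that the gradient explodes exponentially unless the filter annihilates every even harmonic of one of its peak frequencies. In particular, it explodes for all filters with nonnegatively correlated taps. We then show that the exception occurs: if each filter is an independent Gaussian multiple of the $3\times3$ Laplacian, the gradient variance is bounded uniformly in depth, and we find its order at every layer.

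## 1 Introduction

Batch normalization (BN) stabilizes the forward signal of a random ReLU network, but the backward signal grows exponentially with depth [1–4]. Paik and Choi [5] computed the rate for independent Gaussian activations and argued that correlation between activations offsets it. They also observed lower rates in convolutional networks, and proposed the similarity of neighboring pixels as the cause.

We ask whether spatial correlation can remove the explosion, and which filters allow it to. We keep their conventions of Gaussian inputs and BN statistics without sampling error. We allow arbitrary correlations between the taps of a filter, and let the number of channels tend to infinity before the depth.

In this model, filters with independent taps give the rate $\pi/(\pi-1)$ however the pixels are correlated. Our lower bound shows that exponential growth persists for every filter law outside a small algebraic class. That class contains no averaging filter.

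It does contain the discrete Laplacian. With this filter, the network drives adjacent activations toward correlation $-1$, even if they are positively correlated in the input, and the gradient stays bounded at all depths. The construction uses no skip connections, no coupling between the filters of different channels, and no change to ReLU. To our knowledge, neither the lower bound nor such a construction was previously known.

## 2 How Gradient Explosion Survives Spatial Correlation

Pixels are indexed by $u\in\mathbb Z^2$. Integrals and convolutions of spectra are over $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ with its uniform probability measure. We make three assumptions throughout.

- **Inputs.** The channels $x^0_1,\dots,x^0_d$ are independent centered stationary Gaussian fields of variance one. Their common spectral density satisfies $\Lambda^{-1}\le S_0\le\Lambda$. Examples are white noise and the correlations $r^{|u_1|+|u_2|}$ with $|r|<1$.
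- **Filters.** The filters $w^n_{ji}$ are independent copies of a nonzero centered Gaussian filter $w$ with fixed finite support. Its spectrum is $p(\theta)=\mathbb E|\sum_u w(u)e^{-iu\cdot\theta}|^2$. Since BN removes the scale of $w$, we take $\max p=1$. A *peak* is a frequency where $p=1$.
- **Layers.** We set $x_j^{n+1}=\mathrm{BN}\big(\sum_{i=1}^d w^n_{ji}*\mathrm{ReLU}(x^n_i)\big)$. BN standardizes each channel by its mean and variance over the input distribution. These statistics are constants in the backward pass.

Give layer $n$ a gradient $g^n$ with independent standard normal entries, independent of everything else, and propagate it back to layer $m\le n$. Define

$$G^{(d)}_{m,n}=\frac1d\sum_{i=1}^d\mathrm{Var}\big(g^m_i(0)\big),$$

with the weights held fixed. Activations have variance one, so this is the variance ratio of [5], taken across $n-m$ layers.

For standard normal $X,Y$ with correlation $c$, the arc-cosine formulas [6] read

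$$\mathrm{Cov}(\mathrm{ReLU}\,X,\mathrm{ReLU}\,Y)=\frac{c+\Psi(c)}4,\qquad \mathbb P(X>0,Y>0)=\frac{1+\Psi'(c)}4, \tag{1}$$

where

$$\Psi(c)=\frac2\pi\int_0^c\arcsin t\,dt=\sum_{k=2,4,\dots}a_kc^k .$$

The coefficients are positive and of order $k^{-5/2}$, with $\sum a_k=1-2/\pi$ and $\sum ka_k=1$. Sums involving $a_k$ always run over even $k\ge2$.

**Proposition 2.1.** *Put $v_n=\int S_n$, $\mu_n=S_n/v_n$ and $T_{m,m}\equiv1$, and define recursively*

$$S_{n+1}=p\,(S_n+v_n\nu_n),\qquad \nu_n=\sum_k a_k\,\mu_n^{*k}, \tag{2}$$

$$T_{m,n+1}=p\,(T_{m,n}+\alpha_n*T_{m,n}),\qquad \alpha_n=\sum_k ka_k\,\mu_n^{*(k-1)}. \tag{3}$$

*For fixed $m\le n$, as $d\to\infty$, the activations of layer $n$ have limiting correlation $c_n(u)=\int e^{iu\cdot\theta}\mu_n$, and*

$$G^{(d)}_{m,n}\longrightarrow G_{m,n}:=\frac{v_m}{v_n}\int T_{m,n}\qquad\text{in probability.}$$

*Proof.* See Appendix A.1. ∎

**Corollary 2.2.** *If the taps of $w$ are independent, then $G_{m,n}=(\pi/(\pi-1))^{n-m}$.*

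*Proof.* Here $p\equiv1$. Each layer multiplies $v_n$ by $2-2/\pi$ and $\int T_{m,n}$ by $2$. ∎

**Remark 2.3.** For perfectly correlated channels, [5, Theorem 2.8] reports the smaller constant $\pi/(\pi+1)$. Its proof sets $\mathbb E[\hat\mu_j(P_j+N_j)]$ to zero, but in that notation $P_j+N_j=\sqrt{2\pi}\,\hat\mu_j$. With this term restored, the same calculation gives $\pi/(\pi-1)$.

Spatial correlation can therefore help only if the taps are correlated too. Our lower bound covers all such choices at once.

**Theorem 2.4.** *Suppose that for every peak $\theta$ of $p$ there is an integer $k\ge0$ with $p(2k\theta)>0$. Then there are $\gamma=\gamma(p)>0$ and $c=c(p,\Lambda)>0$ such that*

$$G_{0,n}\ge c\,e^{\gamma n}\qquad\text{for all }n.$$

*Proof.* See Appendix A.2. ∎

**Corollary 2.5.** *The gradient explodes exponentially in each of the following cases.*

1. *The sum of the taps is not almost surely zero. This includes every law with nonnegatively correlated taps and every law with nonsingular tap covariance.*
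2. *The filter is obtained from $3\times3$ i.i.d. taps by subtracting their mean.*

*Proof.* In case 1, $p(0)>0$, so $k=0$ works. In case 2, $p=1-(1+2\cos\theta_1)^2(1+2\cos\theta_2)^2/81$. The peaks are the frequencies with a coordinate equal to $\pm2\pi/3$, so twice a peak is again a peak. ∎

### 2.1 Why Even Harmonics Matter

The following picture motivates both proofs. Write $\mathrm{ReLU}(x)=(x+|x|)/2$. The linear part treats signal and gradient alike, so the explosion comes from $|x|$.

Repeated filtering concentrates the signal near a peak $\theta$. The absolute value of a wave of frequency $\theta$ contains only the frequencies $0,\pm2\theta,\pm4\theta,\dots$. If the filter passes one of them, the next ReLU mixes it back into $\theta$, and this feedback recurs throughout the network. An averaging filter always passes the frequency $0$.

## 3 Previous Solutions

Yang et al. [2] showed that wide fully connected BN networks explode for every nonconstant activation, provided that their covariance converges to a permutation-symmetric fixed point. For ReLU, their rate decreases to $\pi/(\pi-1)$ as the batch grows. Skip connections weaken the growth by changing the architecture [1, 3].

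Two constructions for plain networks are closest to ours. Meterez et al. [7] proved depth-independent gradient bounds with orthogonal weights. Their theorem holds at finite width and batch size, which ours does not, but it requires linear activations. Their extension to shaped nonlinear activations is empirical.

The "looks linear" initialization of Balduzzi et al. [8] pairs units and mirrors their weights, so that $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)=x$ makes the network exactly linear. Our construction relies on the same cancellation, between neighboring pixels. No pairing is imposed, however. We must prove that it emerges from the input, and that the errors do not accumulate.

Xiao et al. [9] studied spatial Fourier modes in wide convolutional networks without BN. Garriga-Alonso and van der Wilk [10] derived the infinite-width covariance recursion for correlated taps, and Proposition 2.1 adapts that type of recursion to BN. Schneider [11] proposed positively correlated taps for correlated data. In our model, Gaussian filters of that kind fall under Corollary 2.5.

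## 4 Solution

Theorem 2.4 suggests two design requirements.

- Place the peak at the checkerboard frequency $(\pi,\pi)$, whose only even harmonic is $0$.
- Make $p$ vanish to high order at $0$, since the signal will occupy a neighborhood of the peak.

The discrete Laplacian meets both.

> **Algorithm 1 (Laplacian initialization).** For every layer $n$ and pair of channels $i,j$, draw an independent $\xi^n_{ji}\sim N(0,1)$ and set
> $$w^n_{ji}=\frac{\xi^n_{ji}}8\begin{pmatrix}0&-1&0\\-1&4&-1\\0&-1&0\end{pmatrix}.$$

**Theorem 4.1.** *Under the assumptions of Section 2, Algorithm 1 gives, for all $0\le m\le n$,*

$$G_{m,n}\asymp\frac{n+1}{(m+1)(n-m+1)},$$

*and $1+c_n(u)\asymp1/(n+1)$ for $|u|=1$. The implied constants depend only on $\Lambda$. In particular, $\sup_{m\le n}G_{m,n}<\infty$ and $\inf_nG_{0,n}>0$.*

*Proof.* See Appendix A.3. ∎

The input gradient thus neither explodes nor vanishes. In the middle of the network, the gradient variance has order $1/n$.

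Together, the two theorems classify all symmetric five-point filters.

**Corollary 4.2.** *Let $w$ be a standard Gaussian multiple of a nonzero stencil with value $a$ at the center and $b$ at its four neighbors. Then $G_{0,n}\asymp1$ if $a+4b=0$, and $G_{0,n}$ grows exponentially otherwise.*

*Proof.* Apply Theorem 4.1 if $a+4b=0$, and Corollary 2.5 otherwise. ∎

| Filter law | Input gradient variance $G_{0,n}$ |
|---|---|
| Independent taps | exactly $(\pi/(\pi-1))^n$ |
| Nonnegatively correlated taps | exponential |
| Mean-subtracted i.i.d. $3\times3$ taps | exponential |
| Gaussian multiple of the Laplacian | bounded above and below |

**Remark 4.3.** In the wide limit, every layer blocks half of its activations. The individual units are therefore not pseudo-linear in the sense of [1, 5]. Deep layers do become nearly linear collectively: the proof shows that $|x^n|$ contributes a share $O(n^{-3/2})$ of the variance of layer $n+1$.

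## 5 Discussion

Spatial correlation can offset the explosion completely, but averaging similar pixels cannot achieve this. The filter must remove the harmonics that ReLU creates. With independent taps, pixel correlation has no effect in our model, which suggests that the lower rates measured in [5] involve other features, such as padding, pooling or finite width.

The results have several limits. The exponent in Theorem 2.4 is not explicit, so averaging may still lower the rate. We have not shown that every filter violating the hypothesis of that theorem has bounded gradients. The construction needs exact cancellation, since adding any i.i.d. Gaussian noise to the taps restores exponential growth by Corollary 2.5. Finally, we treat only initialization at infinite width, and make no claim about training or accuracy.

## A Appendix

All spectra in (2) and (3) are even, nonnegative and bounded. Put $Z_n=v_{n+1}/v_n\in(0,2]$. At a peak $\theta_0$ we have $p(\theta_0+\theta)\ge1-C|\theta|^2$. Hence

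$$v_n\ge\Lambda^{-1}\int p^n\ge\frac{c}{n+1}. \tag{4}$$

### A.1 Proof of Proposition 2.1

Let $x^n,\tilde x^n$ be the activations of two independent inputs under the same weights. A channel of variance zero is set to zero. Let $\delta^m$ be an independent field of i.i.d. standard normals. Put $\delta^n=(\partial x^n/\partial x^m)\delta^m$ for $n>m$, and $\delta^n=0$ for $n<m$.

Write $\mathbb E_x$ for expectation with the weights fixed, and set $Q_n=d^{-1}\sum_i\delta_i^n(0)^2$. By stationarity, $G^{(d)}_{m,n}=\mathbb E_xQ_n$. We prove two statements by induction.

**(i)** On each finite set of pixels, the empirical law over $i$ of $(x^n_i,\tilde x^n_i,\delta^n_i)$ converges in probability, weakly and with second moments. The limit consists of three independent centered Gaussian fields with spectral densities $\mu_n$, $\mu_n$ and $(v_m/v_n)T_{m,n}$. The last is zero for $n<m$.

**(ii)** $\mathbb E_xQ_n^2$ is bounded in probability.

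By (i), $Q_n\to G_{m,n}$ in probability, and (ii) then gives $\mathbb E_xQ_n\to G_{m,n}$. Both statements hold at $n=0$, and they persist when the independent noise $\delta^m$ is adjoined, by the law of large numbers. Assume them at layer $n$.

*Means.* Let $N(u)=d^{-1}\sum_ix^n_i(u)^2$, and define $\tilde N$ likewise. The nonnegative variables $N(u)$ and $N(u)\tilde N(u')$ have mean at most one and converge to one in probability. They are therefore uniformly integrable. With $b=(2\pi)^{-1/2}$, this gives

$$\frac1d\sum_i\big(\mathbb E_x\mathrm{ReLU}\,x_i^n(0)-b\big)^2=\mathbb E_x\,\frac1d\sum_i(\mathrm{ReLU}\,x^n_i(0)-b)(\mathrm{ReLU}\,\tilde x^n_i(0)-b)\to0 .$$

Generate the filters entering channel $j$ from a standard Gaussian vector $\xi_j$. After centering and dividing by $\sqrt d$, the two inputs to BN and the propagated noise equal $\langle\xi_j,z(u)\rangle$, $\langle\xi_j,\tilde z(u)\rangle$ and $\langle\xi_j,\dot z(u)\rangle$. The vectors $z,\tilde z,\dot z$ do not depend on $j$ and are independent of $\xi_j$.

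By (i), the last display and (1), their Gram matrix converges to a block-diagonal matrix. The three blocks have spectral densities equal to $Z_n/4$ times those claimed for layer $n+1$.

*Variances.* The BN variance is $\sigma_j^2=\xi_j^\top\Sigma\xi_j$, where $\Sigma=\mathbb E_xz(0)z(0)^\top$. The same uniform integrability yields

$$\operatorname{tr}\Sigma=\mathbb E_x|z(0)|^2\to Z_n/4,\qquad \operatorname{tr}\Sigma^2=\mathbb E_x\langle z(0),\tilde z(0)\rangle^2\to0 .$$

Thus $\sigma_j^2\to Z_n/4$ in probability. With probability tending to one, $\|\Sigma\|\le\operatorname{tr}\Sigma/6$ and $\operatorname{tr}\Sigma\ge Z_n/8$. On this event,

$$\mathbb E_\xi\sigma_j^{-4}=\int_0^\infty t\det(I+2t\Sigma)^{-1/2}dt\le\int_0^\infty t\,(1+t\operatorname{tr}\Sigma/3)^{-3}dt\le C .$$

Given the earlier weights, the inputs and the noise, the new channels are i.i.d. By Hölder's inequality, their conditional third absolute moments are bounded in probability. The law of large numbers gives (i).

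On the same event, the Minkowski and Cauchy–Schwarz inequalities give, for $n\ge m$,

$$\mathbb E_\xi(\mathbb E_xQ_{n+1}^2)^{1/2}\le(3\,\mathbb E_x|\dot z(0)|^4)^{1/2}(\mathbb E_\xi\sigma_1^{-4})^{1/2}\le C(\mathbb E_xQ_n^2)^{1/2}.$$

This proves (ii). ∎

### A.2 Proof of Theorem 2.4

**Step 1: reduction.** Let $\beta_n=\sum_ka_k\mu_n^{*(k-1)}$. Then $v_n\nu_n=\beta_n*S_n$, $\alpha_n\ge2\beta_n$ and $\int\beta_n\le1$. For $z\ge0$, define

$$Y_0^z=1,\qquad Y^z_{n+1}=p\,(Y^z_n+z\,\beta_n*Y^z_n),\qquad P_n(z)=\int Y_n^z .$$

The polynomial $P_n$ has nonnegative coefficients, and $P_n(z)\le(1+z)^n$. Comparison with (2) and (3) gives $v_n\le\Lambda P_n(1)$ and $\int T_{0,n}\ge P_n(2)$.

It suffices to find $\gamma_0=\gamma_0(p)\in(0,1)$ such that

$$P_n(2)\ge c\,e^{\gamma_0n}. \tag{5}$$

Indeed, put $z_0=\gamma_0/2$ and choose $\vartheta\in(0,1)$ with $z_0^\vartheta2^{1-\vartheta}=1$. Hölder's inequality gives $P_n(1)\le P_n(z_0)^\vartheta P_n(2)^{1-\vartheta}$. Therefore

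$$\Lambda G_{0,n}\ge\big(P_n(2)/P_n(z_0)\big)^\vartheta\ge c^\vartheta e^{\vartheta\gamma_0n/2}.$$

**Step 2: a minorant with nonnegative Fourier coefficients.** For a symmetric probability measure $\mu$ and even $k\ge2$, put

$$\rho_k(\mu)=p\cdot(p\mu)^{*k},\qquad \omega(\mu)=\sum_ka_ka_{k+2}2^{-k}\,\rho_k(\mu)*\rho_k(\mu).$$

Let $D(\mu)$ be the mass of $\omega(\mu)$. From (2), $p\le1$ and $Z_n\le2$, we obtain

$$\mu_{n+1}\ge\tfrac12a_k\rho_k(\mu_n),\qquad \mu_{n+1}^{*k}\ge2^{-k}(p\mu_n)^{*k}\ge2^{-k}\rho_k(\mu_n).$$

Convolving these inequalities and summing over $k$ gives $2\beta_{n+1}\ge\omega(\mu_n)$.

Let $V_{n+1}(u)$ be the Fourier coefficients of $\omega(\mu_n)$, and set $V_0=0$. Each $\rho_k$ is symmetric, so $V_{n+1}(u)$ is a positive combination of real squares. Thus $V_{n+1}\ge0$, and $V_{n+1}(0)=D(\mu_n)$.

**Step 3: the minorant is bounded below at a positive fraction of layers.** The closed set

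$$\mathcal N=\{\theta:p(2k\theta)=0\text{ for all integers }k\ge0\}$$

contains no peak. Fix $\lambda\in(0,1)$ with $p<\lambda$ on $\mathcal N$. Let $Z(\mu)=\int p\,d(\mu+\sum_ka_k\mu^{*k})$, so that $Z_n=Z(\mu_n)$. Both $Z$ and $D$ are weakly continuous.

Define $\rho>0$ by $3\rho=\log(1/\lambda)/\log(2/\lambda)$, and put $\tau=2^{-1/\rho}$. Let $\mathcal K$ be the set of symmetric probability measures with

$$\int\frac{d\mu}p\le\frac2\tau,\qquad Z(\mu)\ge\lambda .$$

It is weakly compact, because $1/p$ is lower semicontinuous.

Suppose that $\mu\in\mathcal K$ and $D(\mu)=0$. Since $\mu\{p=0\}=0$, the measures $\mu$ and $p\mu$ are equivalent. Hence $p$ vanishes on the support of $\mu^{*k}$ for every even $k\ge2$. For $\theta\in\operatorname{supp}\mu$, these supports contain $k\theta$ and $\theta-\theta=0$. It follows that $\operatorname{supp}\mu\subset\mathcal N$ and $Z(\mu)=\int p\,d\mu<\lambda$, a contradiction. So $D\ge\eta$ on $\mathcal K$ for some $\eta=\eta(p)>0$.

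By (4), $\sum_{j<n}\log Z_j\ge-O(\log n)$, and each term is at most $\log2$. Therefore at least $3\rho n-O(\log n)$ indices $j<n$ satisfy $Z_j\ge\lambda$, and at most $\rho n+O(\log n)$ satisfy $Z_j<\tau$.

If $Z_j\ge\lambda$ and $Z_{j-1}\ge\tau$, then $\mu_j\in\mathcal K$ by (2). For large $n$, the set

$$\mathcal T=\{1\le j<n:V_j(0)\ge\eta\}$$

thus has at least $\rho n$ elements.

**Step 4: comparison with a random walk.** Fix a peak $\theta_0$. Take a smooth, even, nonnegative function $\chi$ supported in a small disc about $0$, with $\int\chi^2=1$. Then $\chi*\chi$ is nonnegative, has nonnegative Fourier coefficients, equals one at $0$, and is at most $e^{-c|\theta|^2}$. If the disc is small enough, a sufficiently high power $q$ of $\chi*\chi$ satisfies

$$0\le q(\theta)\le p(\theta_0+\theta).$$

The function $q$ is the characteristic function of a symmetric step distribution on $\mathbb Z^2$. This distribution has finite variance and mass $\int q>0$ at the origin. Let $X_j$ be the corresponding walk started at $0$.

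In the recursion for $Y_n^z$ at $z=2$, shift the frequency by $\theta_0$, replace $p$ by $q$, and replace $2\beta_j$ by its minorant from Step 2. The replacements only decrease the solution. Taking Fourier coefficients gives

$$P_n(2)\ge\mathbb E\Big[\prod_{j<n}(1+V_j(X_j));\,X_n=0\Big]\ge\mathbb E\big[(1+\eta)^{R_{\mathcal T}};\,X_n=0\big], \tag{6}$$

where $R_{\mathcal T}$ counts visits to $0$ at times in $\mathcal T$.

**Step 5: recurrence gives exponential growth.** We use a change of measure that is standard for pinning models [12]. A centered finite-variance walk on $\mathbb Z^2$ is recurrent [13], so its first-return law $f$ has total mass one. Choose $\gamma_0\in(0,1)$ so small that

$$h:=-\log\sum_jf(j)e^{-\gamma_0j}<\rho\log(1+\eta).$$

The law $e^{h-\gamma_0j}f(j)$ has finite mean and charges $j=1$. By the renewal theorem [14], its renewal probabilities $r_j$ converge to some $r>0$. Conditioned on a renewal at $n$, time $j$ is a renewal with probability $r_jr_{n-j}/r_n$. This tends to $r$ as $j$ and $n-j$ tend to infinity.

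Let $R$ count all renewals in $[1,n]$, and let $\tilde{\mathbb E}_n$ denote this conditioned expectation. The right side of (6) equals

$$e^{\gamma_0n}r_n\,\tilde{\mathbb E}_n\exp\big(R_{\mathcal T}\log(1+\eta)-hR\big).$$

The exponent has mean at least $rn(\rho\log(1+\eta)-h)-o(n)$, which is nonnegative for large $n$. Jensen's inequality proves (5) for large $n$. The bound $P_n(2)\ge\int p^n>0$ covers the remaining $n$. ∎

### A.3 Proof of Theorem 4.1

Constants in this section depend only on $\Lambda$. Steps 1–3 control the forward signal, and Steps 4–5 control the gradient.

**Setup.** Here $p=s^2$, where $s(\theta)=(2-\cos\theta_1-\cos\theta_2)/4$. Write $f^\sharp(\theta)=f(\theta+(\pi,\pi))$, so that $s^\sharp=1-s$.

We move the peak to the origin by replacing $S_n,\mu_n,\alpha_n,T_{m,n}$ with their shifts, keeping the same names. Even convolution powers are unaffected by the shift, so the formulas defining $\nu_n$ and $\alpha_n$ remain valid. The recursions become

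$$S_{n+1}=(1-s)^2S_n+I_n,\qquad I_n=v_n(s^2\nu_n)^\sharp, \tag{7}$$

$$T_{m,n+1}=(1-s)^2T_{m,n}+\big(s^2(\alpha_n*T_{m,n})\big)^\sharp. \tag{8}$$

The Fourier coefficients of $\mu_n$ are now $r_n(u)=(-1)^{u_1+u_2}c_n(u)$. Iterating (7) gives

$$S_n=(1-s)^{2(n-j)}S_j+\sum_{i=j}^{n-1}(1-s)^{2(n-1-i)}I_i. \tag{9}$$

Define

$$\varphi=s(1-s),\qquad\varepsilon_n=\int s\mu_n,\qquad\zeta_n=\int s^2\mu_n,\qquad\eta_n=\varepsilon_n^{3/2}+\zeta_n,\qquad\iota_n=\int I_n .$$

We use three elementary facts.

**(a)** We have $s\asymp|\theta|^2$ on $[-\pi,\pi]^2$. For $a=0,1,2$,

$$\int s^a(1-s)^{2l}\asymp(l+1)^{-a-1},\qquad\|s^a(1-s)^{2l}\|_\infty\lesssim(l+1)^{-a}.$$

For $l\ge1$, maximizing over $s$ gives $b_l:=\|s^2(1-s)^{2l}\|_\infty\le(el)^{-2}$. Hence $\sum_{l\ge1}b_l<1/4$.

**(b)** Let $M$ be the characteristic function of a simple random walk step. Then $s=(1-M)/2$ and $\varphi=(1-M^2)/4$. Both are finite sums $\sum_uh(u)(1-\cos u\cdot\theta)$ with $h\ge0$. In particular, $\sqrt s$ and $\sqrt\varphi$ are subadditive.

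**(c)** For a fixed finite sum $f=\sum_uh(u)(1-\cos u\cdot\theta)$,

$$\int f\nu_n=\sum_uh(u)\big(\Psi(1)-\Psi(r_n(u))\big).$$

Since $\Psi$ is 1-Lipschitz, $\int f\nu_n\le\int f\mu_n$ for $f=s$ and $f=\varphi$. Also, $\Psi(1)-\Psi(r)=1-r+O((1-r)^{3/2})$ on $[-1,1]$, and $1-r_n(u)\lesssim|u|^2\varepsilon_n$. Thus every fixed even trigonometric polynomial with $f(0)=0$ satisfies

$$\int f\nu_n=\int f\mu_n+O(\varepsilon_n^{3/2}). \tag{10}$$

In particular,

$$\iota_n=v_n\zeta_n+O(v_n\varepsilon_n^{3/2})\lesssim v_n\eta_n. \tag{11}$$

**Step 1: $\sum_{i\ge n}\eta_i\lesssim n^{-1/50}$.** By (7), (c) and $s^2\le s$,

$$\frac{v_{n+1}}{v_n}=\int(1-s)^2\mu_n+\int s^2\nu_n\le1-\int\varphi\mu_n,$$

$$\frac{v_{n+1}}{v_n}\varepsilon_{n+1}=\int s(1-s)^2\mu_n+\int(1-s)s^2\nu_n\le2\int\varphi\mu_n. \tag{12}$$

So $v_n$ is nonincreasing, and

$$\varepsilon_{n+1}\le\min\{1,\,2(v_n/v_{n+1}-1)\}\le3\log(v_n/v_{n+1}).$$

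By (9) and Jensen's inequality, $v_{j+l}\ge v_j(1-\varepsilon_j)^{2l}$. Telescoping, and using (4), we obtain

$$\sum_{i=1}^n\varepsilon_i\lesssim\log(n+1),\qquad\frac1{l+1}\sum_{i=j}^{j+l}\varepsilon_i\le12\,\varepsilon_j. \tag{13}$$

The second bound uses $-\log(1-\varepsilon_j)\le2\varepsilon_j$ when $\varepsilon_j\le1/2$, and is trivial otherwise.

We improve (13) by a one-sided reverse Hölder argument, in the manner of [15, 16]. For $n\ge2$, choose $j\in[n/2,n]$ with $\varepsilon_j\lesssim(\log n)/n$. For $i\in[j,2n+1]$, let $A_i$ be the largest average of $\varepsilon$ over an interval $[i,t]$ with $t\le2n+1$. Then $\varepsilon_i\le A_i\le12\varepsilon_i$.

Let $y\ge y_0:=12\varepsilon_j$. The set $\{i:A_i>y\}$ omits $j$. Each of its maximal intervals $[i_1,i_2]$ therefore has $A_{i_1-1}\le y$, which gives $\sum_{i=i_1}^{i_2}\varepsilon_i\le2y(i_2-i_1+1)$. Hence

$$\sum_{A_i>y}A_i\le24\,y\,\#\{i:A_i>y\}.$$

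Multiply by $ay^{a-1}$ with $a=1/48$, and integrate over $y\ge y_0$. This yields

$$\sum A_i^{1+a}-y_0^a\sum A_i\le\tfrac12\sum A_i^{1+a}.$$

Since $\varepsilon_i\le1$, we conclude that

$$\sum_{i=j}^{2n+1}\varepsilon_i^{3/2}\le\sum A_i^{1+a}\lesssim\varepsilon_j^a\log n\lesssim n^{-1/50}.$$

By (10), the left side of (12) at index $i$ equals $\varepsilon_i-\zeta_i+O(\varepsilon_i^{3/2})$. Since $v_{i+1}/v_i\ge1-2\varepsilon_i$,

$$\zeta_i\le\varepsilon_i-\varepsilon_{i+1}+2\varepsilon_i\varepsilon_{i+1}+C\varepsilon_i^{3/2}.$$

Summing from $j$ to $2n$ gives $\sum_{i=n}^{2n}\eta_i\lesssim n^{-1/50}$. A sum over dyadic blocks proves the claim.

**Step 2: $\|S_n\|_\infty\lesssim1$ and $v_n\asymp1/(n+1)$.** Represent $\mu_n$ by a symmetric random vector in $[-\pi,\pi]^2$. The fourth moment of a sum of $l$ independent copies gives

$$\int s^2\mu_n^{*l}\lesssim\min\{1,\,l\zeta_n+l^2\varepsilon_n^2\}.$$

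By (b), $s^2(\theta+\theta')\le8s^2(\theta)+8s^2(\theta')$. For any integer $k\ge2$, split $\mu_n^{*k}$ into powers $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ to obtain

$$\|s^2\mu_n^{*k}\|_\infty\lesssim\|\mu_n^{*\lfloor k/2\rfloor}\|_\infty\min\{1,\,k\zeta_n+k^2\varepsilon_n^2\}. \tag{14}$$

Bound the norm on the right by $\|\mu_n\|_\infty$, and sum against $a_k\lesssim k^{-5/2}$, splitting at $k=1/\varepsilon_n$. The result is $\|I_n\|_\infty\lesssim\eta_n\|S_n\|_\infty$. Thus $\|S_{n+1}\|_\infty\le(1+C\eta_n)\|S_n\|_\infty$, and Step 1 gives

$$\|S_n\|_\infty\lesssim1,\qquad\|I_n\|_\infty\lesssim\eta_n. \tag{15}$$

Integrate (9) with $j=\lfloor n/2\rfloor$. By (11) and the monotonicity of $v$,

$$v_n\le C/n+Cn^{-1/50}v_{\lfloor n/2\rfloor}.$$

By induction, $nv_n$ is bounded. The matching lower bound is (4).

**Step 3: $\varepsilon_n\lesssim(n+1)^{-1}$ and $\eta_n\lesssim(n+1)^{-3/2}$.** For large $n$, put $j=\lceil0.9n\rceil$ and $H=\max_{j\le i<n}\iota_i$. By (11) and Steps 1–2, $nH\lesssim n^{-1/50}$. For $t\in\{n-1,n\}$, (9), (15) and (a) give

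$$v_t\varepsilon_t\lesssim n^{-2}+H\log n. \tag{16}$$

Consequently,

$$v_t\varepsilon_t^{3/2}\lesssim n^{1/2}(v_t\varepsilon_t)^{3/2}\le Cn^{-5/2}+o(1)H .$$

Multiply (7) by $s^2$, integrate, and apply (10) to $\varphi^2$:

$$v_n\zeta_n=2\int\varphi^2S_{n-1}+O(v_{n-1}\varepsilon_{n-1}^{3/2}).$$

By (9) and (a),

$$\int\varphi^2S_{n-1}\le Cn^{-3}+\sum_{i=j}^{n-2}b_{n-1-i}\,\iota_i\le Cn^{-3}+H/4 .$$

Together with (11), these estimates give, for all large $n$,

$$\iota_n\le0.6\max_{0.9n\le i<n}\iota_i+Cn^{-5/2}.$$

Since $0.6\cdot0.9^{-5/2}<0.8$, induction yields $\iota_n\lesssim n^{-5/2}$. Now (16) bounds $\varepsilon_n$, and (11) bounds $\zeta_n$. We also obtain $\iota_n/v_{n+1}\lesssim n^{-3/2}$, as stated in Remark 4.3.

**Step 4: $\|s^2\alpha_n\|_\infty\lesssim(n+1)^{-1/2}$.** Write $N=n+1$. Use (9) with $j=0$, together with (15) and Step 3:

$$\|s^2\mu_n\|_\infty\lesssim N\Big(N^{-2}+\sum_{i<n}(i+1)^{-3/2}(n-i)^{-2}\Big)\lesssim N^{-1/2}.$$

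This handles the first term of $\alpha_n$.

We have $\mu_n\lesssim N$ everywhere. Since $S_n\ge\Lambda^{-1}(1-s)^{2n}$, we also have $\mu_n\gtrsim N$ on $[-N^{-1/2},N^{-1/2}]^2$. Integrating $1\pm\cos u\cdot\theta$ over this square gives

$$1-|r_n(u)|\gtrsim\min\{1,|u|^2/N\}. \tag{17}$$

For $|u|=1$, this and Step 3 prove $1+c_n(u)=1-r_n(u)\asymp1/N$.

Parseval's identity gives $\sum_ur_n(u)^2=\int\mu_n^2\lesssim N$. Hence, for $l\ge2$,

$$\|\mu_n^{*l}\|_\infty\le\sum_u|r_n(u)|^l\le\sum_{|u|^2\le N}e^{-cl|u|^2/N}+CNe^{-c(l-2)}\lesssim1+N/l .$$

The final bound also holds for $l=1$. By (14), the remaining terms of $\alpha_n$ contribute at most a constant times

$$\sum_{k\ge3}k^{-3/2}\Big(1+\frac Nk\Big)\min\Big\{1,\frac k{N^{3/2}}+\frac{k^2}{N^2}\Big\}\lesssim N^{-1/2},$$

where we split the sum at $k=N$.

**Step 5: the gradient.** Fix $m$, and write

$$f_l=T_{m,m+l},\qquad J_l=\big(s^2(\alpha_{m+l}*f_l)\big)^\sharp,\qquad t_l=\int f_l,\qquad K_l=\|J_l\|_\infty .$$

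By (8), $f_l=(1-s)^{2l}+\sum_{i<l}(1-s)^{2(l-1-i)}J_i$. Therefore

$$\frac1{l+1}\lesssim t_l\lesssim\frac1{l+1}+\sum_{i<l}\frac{K_i}{l-i}, \tag{18}$$

and, for $l\ge1$,

$$\|\varphi^2f_{l-1}\|_\infty\le b_l+\sum_{h=1}^{l-1}b_hK_{l-1-h}. \tag{19}$$

For $\psi=s$ or $\psi=\varphi$, (b) gives $\psi^2(\theta+\theta')\le\frac54\psi^2(\theta)+C\psi^2(\theta')$. Since $\varphi\le s$, Step 4 implies, uniformly in $m$,

$$\|\psi^2(\alpha_{m+l}*f_l)\|_\infty\le\tfrac54\|\psi^2f_l\|_\infty+C(l+1)^{-1/2}t_l. \tag{20}$$

Also, (8) gives

$$s^2f_l=\varphi^2f_{l-1}+\big(\varphi^2(\alpha_{m+l-1}*f_{l-1})\big)^\sharp .$$

Apply (20) with $\psi=s$ at index $l$, and then with $\psi=\varphi$ at index $l-1$. Since $\frac54\cdot\frac94<3$, (19) yields

$$K_l\le3b_l+3\sum_{h=1}^{l-1}b_hK_{l-1-h}+Cl^{-1/2}(t_l+t_{l-1}). \tag{21}$$

Suppose that $K_i\le B(i+1)^{-5/4}$ for all $i<l$, where $B\ge1$. By (18), $t_l+t_{l-1}\lesssim B/l$. Splitting at $h=\sqrt l$ and $h=l/2$, and using (a), we find

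$$\sum_{h=1}^{l-1}b_h(l-h)^{-5/4}\le(\tfrac14+o(1))(l+1)^{-5/4}.$$

So (21) gives $K_l\le(\frac34+o(1))B(l+1)^{-5/4}$, where the $o(1)$ is independent of $B$ and $m$. The induction therefore closes for $l\ge l_0(\Lambda)$. For $l<l_0$ we have $K_l\le\|f_l\|_\infty\le2^l$, so a sufficiently large $B=B(\Lambda)$ starts it.

Now (18) gives $t_l\asymp1/(l+1)$, uniformly in $m$. With Step 2,

$$G_{m,n}=\frac{v_m}{v_n}\,t_{n-m}\asymp\frac{n+1}{(m+1)(n-m+1)}.$$

The last expression is at most one, and equals one when $m=0$. ∎
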